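\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\capa}{\mathrm{cap}}

\title{Conic Geometric Programming: \\ Duality and the Permanent Bound via Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of two results at the center of Chandrasekaran and Shah's work on \emph{conic geometric programs} (CGPs). The first identifies the dual of a CGP as a relative entropy program. We read it off from the inequality $e^r \geq 1+r$. The second is Gurvits's theorem that the permanent of a nonnegative matrix is within a factor $n!/n^n$ of its capacity, with a better factor for sparse columns. The standard proof of this theorem tracks the complex zeros of multivariate polynomials. We replace that theory by one identity, which shows by induction that certain quotients of matching polynomials are concave. The dense and sparse bounds then follow together, with their exact constants. The only tools are row and column expansion, tangent lines, and the Cauchy--Schwarz and arithmetic-geometric mean inequalities.
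\end{abstract}

\section{Introduction} \label{sec:intro}

Geometric programs \cite{DufPZ1967} bound sums of exponentials, while conic programs confine a variable to a convex cone. Chandrasekaran and Shah \cite{ChaS2013} combined the two kinds of constraint in the class of conic geometric programs (CGPs). They computed the dual of such a program and gave several applications, beginning with approximate maximization of the permanent. In this paper we simplify the proofs on which the dual and the approximation guarantee rest.

\paragraph{Motivation} Two statements in \cite{ChaS2013} can be regarded as its main theorem, and we prove both in full.

\begin{enumerate}
\item {\bf Duality} The dual of a CGP maximizes a negative relative entropy plus a linear function under a conic constraint. This is Proposition~2 of \cite{ChaS2013}, presented there as the main result on duals.

\item {\bf The capacity bound} For a nonnegative $n \times n$ matrix $M$,
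\begin{equation} \label{eq:main}
\frac{n!}{n^n}\, \capa(p_M) \leq \perm(M) \leq \capa(p_M),
\end{equation}
where
\begin{equation*}
p_M(y) = \prod_{i=1}^n [My]_i, \qquad \capa(p_M) = \inf_{y_1,\dots,y_n > 0} \frac{p_M(y)}{y_1 \cdots y_n}.
\end{equation*}
If no column has more than $k$ nonzero entries, then $n!/n^n$ may be replaced by $\left(\frac{k-1}{k}\right)^{(k-1)n}$. This is Theorem~5 of \cite{ChaS2013}, the only statement there that is labeled a theorem. It is due to Gurvits \cite{Gur2008} and is quoted without proof.
\end{enumerate}

The original proof of the first statement is already brief, so our saving there is modest. The second statement contains the Van der Waerden bound \cite{Ego1981,Fal1981} and Schrijver's bound on perfect matchings \cite{Sch1998}, and its proof is our main contribution.

\paragraph{Concave factors} The simplest earlier proof of \eqref{eq:main} known to us is Gurvits's own, as condensed by Laurent and Schrijver \cite{LauS2010}; see \cite{GurL2026} for recent developments of the method. It eliminates one column at a time. At each step it splits a univariate polynomial into real \emph{linear} factors and applies the arithmetic-geometric mean (AM--GM) inequality. Most of the work goes into showing that such factors exist, and this is done with stable polynomials in several complex variables.

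Positive \emph{concave} factors serve equally well, since each lies below its tangent line. Unlike the linear factors, they can be written down: they are the quotients that appear when rows of the matrix are deleted one by one. Their concavity follows from a single recursion, equation \eqref{eq:key} below. Figure~\ref{fig:compare} compares the two arguments.

\begin{figure}[ht]
\centering
\small
\begin{tabular}{|l|p{5.4cm}|p{5.2cm}|}
\hline
& {\bf Stable polynomials \cite{Gur2008}} & {\bf This paper} \\
\hline \hline
\emph{invariant} & no zeros in a product of complex half-planes & a quotient is concave \\
\hline
\emph{why it persists} & Gauss--Lucas theorem, and closure of stability under limits & parallel sums of concave functions are concave \\
\hline
\emph{factorization} & fundamental theorem of algebra, and a proof that the roots are real & telescoping product \\
\hline
\emph{final estimate} & AM--GM & tangent lines and AM--GM \\
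\hline
\end{tabular}
\caption{The ingredients of the two proofs of the capacity bound.} \label{fig:compare}
\end{figure}

\paragraph{Paper outline} Section~\ref{sec:dual} derives the dual of a CGP. Section~\ref{sec:concave} proves the concavity lemma, and Section~\ref{sec:perm} deduces the capacity bound and the guarantee for permanent maximization. These two sections do not depend on Section~\ref{sec:dual}. Section~\ref{sec:discussion} discusses the scope of the method. Citations give credit only; no proof relies on them.

\paragraph{Notational convention} We write $\R^n_+$ and $\R^n_{++}$ for the vectors with nonnegative and with positive entries, $\ones$ for the all-ones vector, and $x'$ for the transpose of a vector or matrix $x$. Inequalities between vectors and the exponential $\exp\{x\}$ are taken entrywise. A convex cone $\K$ contains the origin, and its dual is $\K^\star = \{\mu ~|~ x'\mu \geq 0 \mbox{ for all } x \in \K\}$. We put $[n] = \{1,\dots,n\}$ and abbreviate $I \setminus \{i\}$ to $I-i$. Empty products and $0^0$ equal $1$.

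\section{Definition and Duality} \label{sec:dual}

We first recall the two optimization problems, and then show that they are dual.

\subsection{What are the Two Programs?}

\begin{definition}[\cite{ChaS2013}]
Let $Q,R \in \R^{n \times k}$, $S \in \R^{n \times m}$, $u,v \in \R^k$, $w \in \R^m$ and $p \in \R^n$, and let $\K \subseteq \R^n$ be a convex cone. The associated \emph{CGP} is
\begin{equation}
\inf_{x \in \K} ~ p'x \quad \mbox{s.t.} \quad \exp\{Q'x-u\} + R'x - v \leq 0, \quad S'x = w. \tag{P} \label{eq:P}
\end{equation}
\end{definition}

For $\nu,\lambda \in \R^k_+$ the relative entropy is $D(\nu,\lambda) = \sum_i \nu_i \log(\nu_i/\lambda_i)$. A term is read as $0$ if $\nu_i = 0$ and as $+\infty$ if $\nu_i > 0 = \lambda_i$. With
\begin{equation*}
g(\nu,\lambda,\delta) = -[D(\nu,e\lambda) + u'\nu + v'\lambda + w'\delta],
\end{equation*}
the second program is
\begin{equation}
\sup_{\nu,\lambda \in \R^k_+, ~ \delta \in \R^m} ~ g(\nu,\lambda,\delta) \quad \mbox{s.t.} \quad p + Q\nu + R\lambda + S\delta \in \K^\star. \tag{D} \label{eq:D}
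\end{equation}

\subsection{The Dual via Tangent Lines}

For $\nu,\lambda \geq 0$ and $s \in \R$ we have
\begin{equation} \label{eq:tangent}
\nu s - \nu \log \frac{\nu}{e\lambda} \leq \lambda e^s, \qquad \mbox{with equality if } \nu = \lambda e^s.
\end{equation}
For $\nu,\lambda > 0$ this is $1+r \leq e^r$ at $r = s - \log(\nu/\lambda)$, multiplied by $\nu$. The other cases follow from the conventions above. This classical instance of Fenchel's inequality \cite{Roc1970} is also the content of \cite[Lemma~1]{ChaS2013}. Deriving duals of geometric programs from such inequalities goes back to \cite{DufPZ1967}; see \cite{Gli2001} for a conic treatment. By optimizing \eqref{eq:tangent} over the slope $\nu$, we can work with \eqref{eq:P} as it stands and add no primal variables.

\begin{proposition} \label{prop:dual}
The program \eqref{eq:D} is the dual of \eqref{eq:P}. Specifically, for $x \in \K$, $\nu,\lambda \in \R^k_+$ and $\delta \in \R^m$, the Lagrangian
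\begin{equation*}
L(x;\nu,\lambda,\delta) = g(\nu,\lambda,\delta) + x'(p + Q\nu + R\lambda + S\delta)
\end{equation*}
satisfies
\begin{equation*}
\sup_{\nu,\lambda,\delta} L = \begin{cases} p'x & \mbox{if $x$ is feasible,} \\ +\infty & \mbox{otherwise,} \end{cases}
\qquad
\inf_{x \in \K} L = \begin{cases} g(\nu,\lambda,\delta) & \mbox{if $(\nu,\lambda,\delta)$ is feasible,} \\ -\infty & \mbox{otherwise.} \end{cases}
\end{equation*}
Thus \eqref{eq:P} is $\inf \sup L$ and \eqref{eq:D} is $\sup \inf L$.
\end{proposition}

\begin{proof}
Applying \eqref{eq:tangent} to each coordinate of $Q'x-u$ gives
\begin{equation*}
\max_{\nu \geq 0} L = p'x + \lambda'\big(\exp\{Q'x-u\} + R'x - v\big) + \delta'(S'x - w).
\end{equation*}
The supremum over $\lambda \geq 0$ and $\delta$ yields the first formula. The second holds because $\inf_{x \in \K} x'\mu$ is $0$ for $\mu \in \K^\star$ and $-\infty$ otherwise.
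\end{proof}

\noindent \textbf{Note}: This is duality in the same sense as in \cite{ChaS2013}. There, $\nu$ and $\lambda$ are the multipliers of $Q'x-u \leq y$ and $R'x-v \leq z$, where the auxiliary variables obey $\exp\{y\}+z \leq 0$. Minimizing that Lagrangian over $y$ and $z$ leaves exactly $L$, because
\begin{equation*}
\inf_{\exp\{y\}+z \leq 0} (-\nu'y - \lambda'z) = \sum_i \inf_{y_i} \,(\lambda_i e^{y_i} - \nu_i y_i) = -D(\nu,e\lambda).
\end{equation*}
The last step is \eqref{eq:tangent} when $\nu_i,\lambda_i > 0$. If $\nu_i = 0$, let $y_i \to -\infty$, and if $\nu_i > 0 = \lambda_i$, let $y_i \to +\infty$. The display also exhibits $g$ as an infimum of linear functions, so \eqref{eq:D} is a convex program. As in \cite{ChaS2013}, equality of the two optimal values is not asserted; it can fail already for semidefinite programs.

\section{The Concavity of Matching Quotients} \label{sec:concave}

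This section contains the one lemma that takes the place of stable polynomials.

\subsection{Basics of Parallel Sums}

For positive numbers $b_1,\dots,b_r$ and $\rho_1,\dots,\rho_r$,
\begin{equation} \label{eq:parallel}
\Big(\sum_{\ell} \frac{b_\ell}{\rho_\ell}\Big)^{-1} = \min_{\theta_1+\cdots+\theta_r = 1} ~ \sum_{\ell} \frac{\theta_\ell^2}{b_\ell} \, \rho_\ell .
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives $1 \leq (\sum_\ell \theta_\ell^2 \rho_\ell/b_\ell)(\sum_\ell b_\ell/\rho_\ell)$, with equality when $\theta_\ell$ is proportional to $b_\ell/\rho_\ell$. This is the familiar variational formula for resistors in parallel \cite{AndD1969}. If the $b_\ell$ are constants and the $\rho_\ell$ are positive concave functions, then the left side of \eqref{eq:parallel} is a pointwise minimum of concave functions. It is therefore concave.

\subsection{Deleting a Row}

Fix an $n \times n$ matrix $B$ with positive entries. For a set of rows $I \subseteq [n]$ and a set of columns $J \subseteq [n]$ with $|I| \geq |J|$, define
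\begin{equation*}
Z_{I,J}(z) = \sum_{\substack{\sigma : J \to I \\ \mathrm{injective}}} ~ \prod_{j \in J} B_{\sigma(j),j} \prod_{i \in I \setminus \sigma(J)} z_i, \qquad z \in \R^n_{++}.
\end{equation*}
Each column of $J$ is matched to its own row of $I$, and an unmatched row $i$ contributes the weight $z_i$. The polynomial $Z_{I,J}$ is positive, involves only the $z_i$ with $i \in I$, and is constant if $|I| = |J|$. Sorting its terms by the partner of column $j$, or by the partner (if any) of row $i$, gives
\begin{align}
Z_{I,J} &= \sum_{\ell \in I} B_{\ell,j} \, Z_{I-\ell,J-j} && (j \in J), \label{eq:col} \\
Z_{I,J} &= z_i \, Z_{I-i,J} + \sum_{j \in J} B_{i,j} \, Z_{I-i,J-j} && (i \in I, ~ |I| > |J|). \label{eq:row}
\end{align}

\begin{lemma} \label{lem:concave}
If $|I| > |J|$ and $i \in I$, then $Z_{I,J}/Z_{I-i,J}$ is concave on $\R^n_{++}$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. For $J = \emptyset$ the quotient is $z_i$. Otherwise put $H = I-i$, divide \eqref{eq:row} by $Z_{H,J}$, and expand the denominator of the $j$th summand by \eqref{eq:col}:
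\begin{equation} \label{eq:key}
\frac{Z_{I,J}}{Z_{H,J}} = z_i + \sum_{j \in J} B_{i,j} \left( \sum_{\ell \in H} \frac{B_{\ell,j}}{Z_{H,J-j}/Z_{H-\ell,J-j}} \right)^{-1}.
\end{equation}
Since $|H| > |J-j|$, each quotient $Z_{H,J-j}/Z_{H-\ell,J-j}$ is concave by induction. By \eqref{eq:parallel}, so is each term of the sum over $j$.
\end{proof}

\paragraph{Related work} The expansions \eqref{eq:col} and \eqref{eq:row} are the vertex recursions for matching polynomials. Heilmann and Lieb \cite{HeiL1972} applied them to quotients in order to locate complex zeros; see also \cite{God1981} and \cite[Section~10]{ChoOSW2004}. When $B = \ones\ones'$, the $Z_{I,J}$ are multiples of elementary symmetric polynomials, and a concavity induction of this type is due to Marcus and Lopes \cite{MarL1957}. For general $B$, Br\"and\'en \cite{Bra2012} used hyperbolic polynomials to prove Bapat's conjecture on concave quotients of permanents. Up to constants these are the summands in \eqref{eq:key}, so the statement of Lemma~\ref{lem:concave} also follows from his work. What we have not seen before is the use of the direct recursion, together with the factorization \eqref{eq:telescope} below, to prove the capacity bound.

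\section{Application to Permanent Maximization} \label{sec:perm}

The permanent of an $n \times n$ matrix $M$ is $\perm(M) = \sum_\sigma \prod_{j} M_{\sigma(j),j}$, where $\sigma$ runs over the permutations of $[n]$. The capacity bound enters \cite{ChaS2013} through the following question.

\begin{problem}
In a given set $\mathcal{C}$ of nonnegative matrices, find one whose permanent is within a guaranteed factor of the largest.
\end{problem}

Chandrasekaran and Shah maximize the capacity in place of the permanent, which leads to a CGP when $\mathcal{C}$ has a suitable conic description. The quality of this substitute is governed by the next theorem. We prove it in the column-by-column form of \cite[Corollary~2.7]{Gur2008}, which is stronger than the form quoted in \cite{ChaS2013}. For a positive integer $d$, put
\begin{equation*}
G(d) = \left(\frac{d-1}{d}\right)^{d-1}.
\end{equation*}

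\begin{theorem}[Gurvits] \label{theo:cap}
Let $M \in \R^{n \times n}_+$ have $k_j$ nonzero entries in column $j$, and let $d_1,\dots,d_n$ be positive integers with $d_j \geq \min(j,k_j)$. Then
\begin{equation*}
G(d_1) \cdots G(d_n) \, \capa(p_M) \leq \perm(M) \leq \capa(p_M).
\end{equation*}
\end{theorem}

The choice $d_j = j$ gives \eqref{eq:main}, because the product of the numbers $G(j) = j \cdot (j-1)^{j-1}/j^j$ telescopes to $n!/n^n$. If $k \geq 1$ and every $k_j \leq k$, the choice $d_j = k$ gives the factor $\left(\frac{k-1}{k}\right)^{(k-1)n}$.

The elimination of one column at a time and the closing AM--GM estimate in the proof are Gurvits's \cite[Lemma~3.2]{Gur2008}. He also observed that concavity can stand in for real roots in that estimate \cite[Remark~3.3]{Gur2008}, and for mixed volumes he drew the required concavity from Brunn--Minkowski theory \cite{Gur2009}. Here it comes from Lemma~\ref{lem:concave}.

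\begin{proof}
The upper bound holds because $\perm(M) \, y_1 \cdots y_n$ is one of the nonnegative terms of $p_M(y)$.

For the lower bound, fix $\epsilon > 0$ and form the polynomials $Z_{I,J}$ of the positive matrix $B = M + \epsilon \ones\ones'$. Put $F_j = Z_{[n],\{j+1,\dots,n\}}$, so that $F_0 = \perm(B)$ and $F_n(z) = z_1 \cdots z_n$. Let $a^{(j)}$ be the $j$th column of the unperturbed matrix $M$. We claim that
\begin{equation} \label{eq:step}
F_{j-1}(z) \geq G(d_j) \, \inf_{t > 0} \frac{F_j(z + t a^{(j)})}{t} \qquad \mbox{for all } j \in [n], ~ z \in \R^n_{++}.
\end{equation}
Applying \eqref{eq:step} for $j = 1,\dots,n$ in turn, starting at $z = \ones$, gives
\begin{equation*}
\perm(B) \geq \prod_{j=1}^n G(d_j) \, \inf_{y \in \R^n_{++}} \frac{F_n(\ones + My)}{y_1 \cdots y_n} \geq \prod_{j=1}^n G(d_j) \, \capa(p_M),
\end{equation*}
since $F_n(\ones + My) \geq p_M(y)$. The theorem follows as $\epsilon \to 0$.

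To prove \eqref{eq:step}, write $J = \{j+1,\dots,n\}$, $r = \min(j,k_j)$, $d = d_j$ and $f(t) = F_j(z + t a^{(j)})$ for $t \geq 0$. Put $\alpha = f(0) > 0$ and $\beta = F_{j-1}(z) > 0$. By \eqref{eq:row} we have $\partial F_j/\partial z_i = Z_{[n]-i,J}$, so $M \leq B$ and \eqref{eq:col} give
\begin{equation*}
f'(0) = \sum_{i=1}^n M_{i,j} \, Z_{[n]-i,J}(z) \leq \beta.
\end{equation*}
Now delete, one at a time, $r$ rows in which $a^{(j)}$ is nonzero. This produces sets $[n] = I_0 \supset \cdots \supset I_r$ with $|I_r| = n-r \geq |J|$, and
\begin{equation} \label{eq:telescope}
F_j = Z_{I_r,J} \, \prod_{s=1}^r \frac{Z_{I_{s-1},J}}{Z_{I_s,J}}.
\end{equation}
The factor $Z_{I_r,J}$ is constant on the ray $z + t a^{(j)}$: if $r = j$ then $|I_r| = |J|$, and if $r = k_j$ then $a^{(j)}$ vanishes on $I_r$. The other $r$ factors are concave by Lemma~\ref{lem:concave}. After normalizing them and appending $d-r$ factors equal to $1$, we have $f = \alpha f_1 \cdots f_d$, where each $f_s$ is positive, concave and differentiable, and $f_s(0) = 1$. Thus $0 < f_s(t) \leq 1 + t f_s'(0)$ and $\sum_s f_s'(0) = f'(0)/\alpha \leq \beta/\alpha$. By AM--GM,
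\begin{equation*}
\frac{f(t)}{t} \leq \frac{\alpha}{t} \prod_{s=1}^d \big(1 + t f_s'(0)\big) \leq \frac{\alpha}{t} \left(1 + \frac{\beta t}{\alpha d}\right)^d \qquad (t > 0).
\end{equation*}
If $d \geq 2$, the right side equals $\beta/G(d)$ at $t = \frac{\alpha d}{\beta(d-1)}$. If $d = 1$, it tends to $\beta = \beta/G(1)$ as $t \to \infty$. This proves \eqref{eq:step}.
\end{proof}

\paragraph{Solution.} The guarantee of \cite[Proposition~6]{ChaS2013} now follows as it does there. Let $\gamma = n!/n^n$, or let $\gamma = G(k)^n$ if all matrices in $\mathcal{C}$ have at most $k$ nonzero entries per column. If $\hat{M}$ maximizes the capacity over $\mathcal{C}$, then for every $M \in \mathcal{C}$,
\begin{equation*}
\perm(\hat{M}) \geq \gamma \, \capa(p_{\hat{M}}) \geq \gamma \, \capa(p_M) \geq \gamma \, \perm(M).
\end{equation*}

\paragraph{Example.} For $n = 3$ and $B = \ones\ones'$ we have $F_2 = z_1z_2 + z_1z_3 + z_2z_3$. This quadratic form has rank three, so it is not a product of linear forms. Splitting it into linear factors along a line requires solving a quadratic equation and knowing that its roots are real. In contrast, \eqref{eq:telescope} splits it into two concave factors on the whole positive orthant:
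\begin{equation*}
z_1z_2 + z_1z_3 + z_2z_3 = \left(z_1 + \frac{1}{1/z_2 + 1/z_3}\right)(z_2 + z_3).
\end{equation*}

\section{Discussion} \label{sec:discussion}

Both proofs in this paper replace a function by its tangent lines. Tangents to the exponential produce the dual of a CGP, and tangents to the quotients of Lemma~\ref{lem:concave} produce the capacity bound. The dense and sparse constants correspond to the two ways in which the product \eqref{eq:telescope} can end: the submatrix becomes square, or the column runs out of nonzero entries.

Theorem~\ref{theo:cap} covers the whole of the statement in \cite{ChaS2013}. Gurvits's method reaches further, to all homogeneous stable polynomials with nonnegative coefficients and hence to mixed discriminants, whereas our recursion uses the rows and columns of a matrix. Parallel sums of positive definite matrices are also concave \cite{AndD1969}, and it would be interesting to know whether a matrix version of \eqref{eq:key} gives an equally short proof for mixed discriminants.

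\begin{thebibliography}{99}

\bibitem{AndD1969}
W.~N. Anderson and R.~J. Duffin.
\newblock Series and parallel addition of matrices.
\newblock {\em Journal of Mathematical Analysis and Applications}, 26:576--594, 1969.

\bibitem{Bra2012}
P.~Br\"and\'en.
\newblock Solutions to two problems on permanents.
\newblock {\em Linear Algebra and its Applications}, 436:53--58, 2012. arXiv:1104.3531.

\bibitem{ChaS2013}
V.~Chandrasekaran and P.~Shah.
\newblock Conic geometric programming.
\newblock arXiv:1310.0899, 2013.

\bibitem{ChoOSW2004}
Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner.
\newblock Homogeneous multivariate polynomials with the half-plane property.
\newblock {\em Advances in Applied Mathematics}, 32:88--187, 2004.

\bibitem{DufPZ1967}
R.~J. Duffin, E.~L. Peterson, and C.~M. Zener.
\newblock {\em Geometric Programming: Theory and Application}.
\newblock John Wiley and Sons, 1967.

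\bibitem{Ego1981}
G.~P. Egorychev.
\newblock The solution of {V}an der {W}aerden's problem for permanents.
\newblock {\em Advances in Mathematics}, 42:299--305, 1981.

\bibitem{Fal1981}
D.~I. Falikman.
\newblock Proof of the {V}an der {W}aerden conjecture regarding the permanent of a doubly stochastic matrix.
\newblock {\em Mathematical Notes}, 29:475--479, 1981.

\bibitem{Gli2001}
F.~Glineur.
\newblock Proving strong duality for geometric optimization using a conic formulation.
\newblock {\em Annals of Operations Research}, 105:155--184, 2001.

\bibitem{God1981}
C.~D. Godsil.
\newblock Matchings and walks in graphs.
\newblock {\em Journal of Graph Theory}, 5:285--297, 1981.

\bibitem{Gur2008}
L.~Gurvits.
\newblock Van der {W}aerden/{S}chrijver-{V}aliant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all.
\newblock {\em Electronic Journal of Combinatorics}, 15:R66, 2008. arXiv:0711.3496.

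\bibitem{Gur2009}
L.~Gurvits.
\newblock A polynomial-time algorithm to approximate the mixed volume within a simply exponential factor.
\newblock {\em Discrete and Computational Geometry}, 41:533--555, 2009.

\bibitem{GurL2026}
L.~Gurvits and J.~Leake.
\newblock Unique minimizers for permanents, mixed discriminants, and log-concave polynomials.
\newblock arXiv:2609.21083, 2026.

\bibitem{HeiL1972}
O.~J. Heilmann and E.~H. Lieb.
\newblock Theory of monomer-dimer systems.
\newblock {\em Communications in Mathematical Physics}, 25:190--232, 1972.

\bibitem{LauS2010}
M.~Laurent and A.~Schrijver.
\newblock On {L}eonid {G}urvits's proof for permanents.
\newblock {\em American Mathematical Monthly}, 117:903--911, 2010.

\bibitem{MarL1957}
M.~Marcus and L.~Lopes.
\newblock Inequalities for symmetric functions and {H}ermitian matrices.
\newblock {\em Canadian Journal of Mathematics}, 9:305--312, 1957.

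\bibitem{Roc1970}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{Sch1998}
A.~Schrijver.
\newblock Counting 1-factors in regular bipartite graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, 72:122--135, 1998.

\end{thebibliography}

\end{document}
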